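# The tail index of Stochastic Gradient Descent with momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression, Stochastic Gradient Descent (SGD) can have a stationary law with Pareto tails, and there is a formula for the tail index when the data are rotation invariant. We determine how heavy-ball momentum changes these tails. For normalized inputs we find the exact step size at which they appear. For Gaussian inputs with arbitrary covariance $\Sigma$, we show that the index equals $b(1-\beta)/(\eta\|\Sigma\|)$ up to absolute constants, where $\eta$ is the step size, $b$ the batch size and $\beta$ the momentum. As $\beta\to1$ with $\eta/(1-\beta)$ fixed, the index converges for generic data, and we give exact formulae for the limit in the Gaussian case. Momentum turns out to create heavy tails for bounded data, while it lightens them for Gaussian data and small steps.

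## 1. Introduction

#### Stochastic Gradient Descent with momentum

Let $(a,y)$ be a random element of $\mathbb R^d\times\mathbb R$, for instance a uniformly chosen point of a finite data set. The task in linear regression is to minimize $\frac12\mathbb E(a^\top x-y)^2$ over $x\in\mathbb R^d$. In step $n$ we draw $b$ fresh independent copies $(a_{i,n},y_{i,n})$ of $(a,y)$ and estimate the gradient at $x$ by $H_nx-g_n$, where
$$H_n=\frac1b\sum_{i=1}^ba_{i,n}a_{i,n}^\top,\qquad g_n=\frac1b\sum_{i=1}^by_{i,n}a_{i,n}.$$
The heavy-ball method [14] with *step size* $\eta>0$ and *momentum* $\beta\in[0,1)$ is
$$v_n=\beta v_{n-1}-\eta(H_nx_{n-1}-g_n),\qquad x_n=x_{n-1}+v_n.$$
Plain SGD is the case $\beta=0$. The pair $X_n=(x_n,v_n)$ satisfies an affine stochastic recursion in $\mathbb R^{2d}$,
$$X_n=A(H_n)X_{n-1}+B_n,\qquad A(H)=\begin{pmatrix}I-\eta H&\beta I\\-\eta H&\beta I\end{pmatrix},\quad B_n=\eta\begin{pmatrix}g_n\\g_n\end{pmatrix}.\tag{1}$$
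Different values of $\beta$ are usually compared at the same *effective step size* $h$. We write
$$\varepsilon=1-\beta,\qquad h=\frac{\eta}{1-\beta},\qquad\theta=\frac bh=\frac{b(1-\beta)}\eta .$$

#### Summary of results

A random vector $x$ has *Pareto tails with index* $\alpha$ if $t^\alpha\mathbb P(|x|>t)$ has a limit in $(0,\infty)$. For plain SGD, such tails were studied by Gürbüzbalaban, Şimşekli and Zhu [8] and by Hodgkinson and Mahoney [9]. Damek and Mentemeier [4] derived them from the theory of irreducible-proximal matrices [7], and characterized the index for rotation invariant data. For other covariances, [10] bounds the index of a diffusion approximation.

Much less is known with momentum. The qualitative results of [9] include it, mean-square stability is analysed in [19], and stationarity and limit theorems for averages are studied in [12]. For small steps, the method tracks plain SGD with step size $h$ [21]. To our knowledge, the following questions have remained open. Does momentum make the tails heavier or lighter? How does the index depend on $\beta$, $\eta$, $b$ and the data?

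We first show that the matrices $A(H_n)$ are irreducible and proximal for generic data, see Theorem 3.1. As in [4], this reduces the problem to the growth of moments of matrix products. The formula of [4, 8] for that growth is not available here, because even for rotation invariant data the law of $|A(H_n)X|/|X|$ depends on the direction of $X$. We obtain the following answers.

* If $|a|^2\le L$ and $hL<2$, plain SGD has all moments. With momentum, Pareto tails set in at $hL=2(1-\beta)/(1+\beta)$, and this threshold is exact (Theorem 3.2).
* For Gaussian inputs, the index is of order $\theta/\|\Sigma\|$, uniformly in $d,\Sigma,b,\eta$ and $\beta$ (Theorem 3.4).
* For generic data, the index converges as $\beta\to1$ to a finite limit that depends on $\eta,b,\beta$ only through $\theta$ (Theorem 3.6).
* For Gaussian inputs, the limit is positive exactly when $\theta>\frac12\operatorname{tr}\Sigma$. It then equals $4\theta/\lambda-2d$ if $\Sigma=\lambda I$, and for general $\Sigma$ it is described by weighted Fekete points (Theorem 3.8).

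Section 2 contains the assumptions and the quoted results. The theorems are stated in Section 3 and proved in Sections 4–7.

## 2. Assumptions, Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathrm{Sym}(d)$ for the symmetric $d\times d$ matrices. For $S\in\mathrm{Sym}(d)$ put
$$N_+(S)=\begin{pmatrix}0&S\\0&0\end{pmatrix},\qquad N_-(S)=\begin{pmatrix}0&0\\S&0\end{pmatrix}.$$
These matrices generate the Lie algebra of the symplectic group $\mathrm{Sp}(2d,\mathbb R)$.

Throughout, $a$ and $y$ have moments of all orders, and $\Sigma=\mathbb E\,aa^\top$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$.

#### Stochastic Recurrence Equations

For i.i.d. matrices $A_n$, let $\Pi_n=A_n\cdots A_1$ and
$$\gamma=\lim_{n\to\infty}\tfrac1n\mathbb E\log\|\Pi_n\|,\qquad k(s)=\lim_{n\to\infty}(\mathbb E\|\Pi_n\|^s)^{1/n},\qquad\alpha=\sup\{s>0:k(s)<1\},$$
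with $\sup\emptyset=0$. Unless stated otherwise, $A_n=A(H_n)$, and $(A,H)$ denotes a copy of $(A_1,H_1)$.

The function $\log k$ is convex and vanishes at $0$. Hence $k(s)>1$ implies $\alpha\le s$, and $k(\alpha)=1$ if $0<\alpha<\infty$. If $\alpha>0$, then $\gamma<0$ by Jensen's inequality. In that case (1) has a unique stationary law, whose moments of order $s<\alpha$ are finite [3, Chapter 4]. We write $X_\infty=(x_\infty,v_\infty)$ for a vector with this law.

#### Geometric Assumptions

Let $\mathcal D$ be the linear span of the matrices $aa^\top-a'a'^\top$, where $a,a'$ range over the support of the inputs. Equivalently, it is spanned by the matrices $aa^\top-\Sigma$. We use three conditions.

* **(Span)** The matrices $D$ and $D^3$, $D\in\mathcal D$, together span $\mathrm{Sym}(d)$.
* **(Noise)** There is no $x$ with $(a^\top x-y)a=0$ a.s.
* **(Gauss)** $a\sim\mathcal N(0,\Sigma)$.

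A law on invertible matrices satisfies **(i-p)** if the semigroup generated by its support leaves no finite union of proper nonzero subspaces invariant and contains a *proximal* matrix. A matrix is proximal if it has an algebraically simple eigenvalue whose modulus exceeds that of all other eigenvalues.

#### Preliminaries

In the next two propositions, $A_n$ are arbitrary i.i.d. invertible matrices of size at least two. They satisfy (i-p), and $\|A_1\|$ and $\|A_1^{-1}\|$ have all moments.

**Proposition 2.1.** *The function $\log k$ is strictly convex, with right derivative $\gamma$ at $0$. For every $s>0$ there is $c_s>0$ such that $\mathbb E|\Pi_nz|^s\ge c_sk(s)^n$ for all $n$ and all unit vectors $z$. Further, $\frac1n\mathbb E\log|\Pi_nz|\to\gamma$ uniformly in such $z$. If $\det A_1=1$ a.s., then $\gamma>0$.*

*Source.* See [7, Theorems 2.6 and 3.10]. The lower bound follows from the strictly positive continuous eigenfunction constructed there. The last two assertions are due to Furstenberg, see [2, Chapter III].

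**Proposition 2.2.** *Let $(A_n,B_n)$ be i.i.d. Suppose that $0<\alpha<\infty$, that $B_1$ has all moments, and that $\mathbb P(A_1X+B_1=X)<1$ for every fixed $X$. Then there is a nonzero measure $\Lambda$, homogeneous of degree $-\alpha$, such that $t^\alpha\mathbb P(X_\infty\in tE)\to\Lambda(E)<\infty$ for every Borel set $E$ bounded away from $0$ with $\Lambda(\partial E)=0$.*

*Source.* [7, Theorem 5.2].

**Proposition 2.3.** *Let $N\to\infty$, and for each $N$ let $\Delta_1,\Delta_2,\dots$ be independent centred random matrices. Suppose that for every $t>0$,*
$$\sum_{j\le tN}\mathbb E\,\Delta_j\otimes\Delta_j\to tQ,\qquad\sum_{j\le tN}\mathbb E\|\Delta_j\|^4\to0.$$
*Then $(I+\Delta_{\lfloor tN\rfloor})\cdots(I+\Delta_1)$ converges in law to $M_t$. Here $dM_t=dW_t\,M_t$, $M_0=I$, and $W$ is a matrix Brownian motion with covariance $Q$.*

*Source.* Combine the functional Lindeberg theorem with [11, Theorem 5.4].

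## 3. Main results

### 3.1 Heavy tail properties

**Theorem 3.1.** *Assume (Span) and $\beta>0$. Then the law of $A$ satisfies (i-p) for all $\eta$ and $b$. If in addition (Noise) holds and $0<\alpha<\infty$, then $x_\infty$ has Pareto tails with index $\alpha$.*

The remaining results concern the value of $\alpha$. We begin with bounded inputs.

**Theorem 3.2.** *Assume $|a|^2\le L$ a.s., $\beta>0$ and $hL<2$. Then $\alpha>2$, and the following holds for every $b$.*

1. *If $hL\le2\frac{1-\beta}{1+\beta}$, then $\alpha=\infty$.*
2. *If $hL>2\frac{1-\beta}{1+\beta}$ and the support of $a$ contains a circle of radius $\sqrt L$ centred at $0$, then $\alpha<\infty$.*

**Remark 3.3.** For $\beta=0$ and $hL<2$ we have $\|I-hH\|\le1$ and $k(2)<1$, so that $\alpha=\infty$. The heavy tails in part 2 are therefore caused by momentum. For $\beta=0.9$, it lowers the threshold on $h$ by a factor of $19$.

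### 3.2 How does the tail index depend on $\beta$, $\eta$ and $b$?

**Theorem 3.4.** *There are absolute constants $c,C>0$ with the following property. Assume (Gauss), $\eta\lambda_1\le1$ and $\theta\ge C\operatorname{tr}\Sigma$. Then, for every $\beta\in[0,1)$,*
$$c\,\frac{b(1-\beta)}{\eta\lambda_1}\le\alpha\le C\,\frac{b(1-\beta)}{\eta\lambda_1}.$$

**Remark 3.5.** Up to constant factors, the two conditions describe the whole region of mean-square stability. Indeed, $k(2)<1$ requires $\eta\lambda_1<2(1+\beta)$ by Jensen's inequality. It also requires $\theta>\frac12\operatorname{tr}\Sigma$, by (4) below.

We now let $\beta\to1$ with $h$ fixed. A bar denotes the mean $\lim_{U\to\infty}U^{-1}\int_0^U\cdot\,du$ of a trigonometric polynomial in $u$. Put
$$K=\begin{pmatrix}0&I\\-\Sigma&0\end{pmatrix},\qquad G_u=e^{-uK}N_-(aa^\top-\Sigma)e^{uK},\qquad Q=\overline{\mathbb E\,G_u\otimes G_u}.$$
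With $M_t$ as in Proposition 2.3, define
$$\mu(s)=\lim_{t\to\infty}\tfrac1t\log\mathbb E\|M_t\|^s,\qquad\Theta(s)=\frac{2\mu(s)}s.$$
The function $\Theta$ depends only on the second and fourth moments of $a$.

**Theorem 3.6.** *Assume (Span). Then $\Theta$ is an increasing homeomorphism of $(0,\infty)$ onto $(\theta_c,\infty)$ for some $\theta_c>0$. Fix $b$ and $h$, put $\eta=h(1-\beta)$ and let $\beta\to1$.*

1. *If $\theta>\theta_c$, then $\alpha\to\alpha_*:=\Theta^{-1}(\theta)\in(0,\infty)$.*
2. *If $\theta\le\theta_c$, then $\alpha\to0$. If $\theta<\theta_c$, then $\gamma>0$ for all $\beta$ close to $1$.*

**Remark 3.7.** By Lemma 3.10, the theorem applies to almost every finite data set with more than $d$ points. Thus, however small $h$ is, enough momentum produces Pareto tails. The ratio $1/\theta$ is proportional to the noise scale that was proposed on heuristic grounds in [17].

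### 3.3 Exact formulae for the model (Gauss)

**Theorem 3.8.** *Assume (Gauss). Then $\theta_c=\frac12\operatorname{tr}\Sigma$, and for $\theta>\theta_c$,*
$$\frac{4\theta-2\operatorname{tr}\Sigma}{\lambda_1}\le\alpha_*\le\frac{4\theta-2\operatorname{tr}\Sigma}{\lambda_d}.$$
*In particular, if $\Sigma=\lambda I$, then*
$$\alpha_*=\frac{4b(1-\beta)}{\eta\lambda}-2d.$$
*For general $\Sigma$ and $m\in\mathbb N$, let $0<t_1<\dots<t_m<1/\lambda_1$ maximize*
$$\Phi(t)=\prod_{i=1}^mt_i\det(I-t_i\Sigma)\prod_{i<j}(t_i-t_j)^2.$$
*Then*
$$\Theta(2m)=\frac1{2m}\sum_{i=1}^m\frac1{t_i}.$$

Since $\Theta$ is increasing, the last formula identifies the two consecutive even integers between which $\alpha_*$ lies, in every dimension. For anisotropic $\Sigma$, we do not have a closed formula between these values.

**Remark 3.9.** For Gaussian data and small $h$, large momentum more than doubles the index. To see this, let $\beta=0$ and $s\ge1$, and let $b\chi$ have the $\chi^2(b)$ law. Condition on the components of the inputs along a top eigenvector of $\Sigma$. Jensen's inequality gives
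$$k(s)\ge\mathbb E|1-h\lambda_1\chi|^s\ge4^s\,\mathbb P\big(\chi\ge5/(h\lambda_1)\big).$$
Since $\log\mathbb P(\chi\ge t)\sim-bt/2$, plain SGD satisfies $\limsup_{h\to0}\alpha\lambda_1/\theta\le5/(2\log4)<1.81$. In contrast, Theorem 3.8 gives $\liminf_{h\to0}\alpha_*\lambda_1/\theta\ge4$.

### 3.4 Checking the assumptions

**Lemma 3.10.** *Condition (Span) holds in each of the following cases:*

1. *$a$ has a density, in particular under (Gauss);*
2. *$d\ge3$ and the support of $a$ is a sphere centred at $0$;*
3. *$a$ is drawn from a set of $m\ge d+1$ points, for Lebesgue almost every such set.*

*In the last case, (Noise) holds for almost all labels.*

## 4. Irreducibility and proximality: Proofs of Theorem 3.1 and Lemma 3.10

*Proof of Theorem 3.1.* **Step 1**: We follow the method used in [5] for random Schrödinger operators on a strip. In the coordinates $(x,\sqrt\beta(x-v))$, the matrix $A(H)/\sqrt\beta$ becomes
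$$T(H)=\big(I+N_+(S_H)\big)J,\qquad S_H=\frac{(1+\beta)I-\eta H}{\sqrt\beta},\quad J=\begin{pmatrix}0&-I\\I&0\end{pmatrix}.$$
It is symplectic. Let $\mathbf G$ be the Zariski closure of the semigroup generated by the $T(H)$, with $H$ in the support. Then $\mathbf G$ is a group, so it contains
$$T(H)T(H')^{-1}=I+N_+(S_H-S_{H'}),\qquad T(H')^{-1}T(H)=I-N_-(S_H-S_{H'}).$$
Being Zariski closed, it also contains the one-parameter groups through these unipotent elements.

The support of $H$ contains $aa^\top$ for each $a$ in the support of the inputs. Hence the Lie algebra of $\mathbf G$ contains $N_\pm(D)$ for all $D\in\mathcal D$. It then contains
$$\big[[N_\pm(D),N_\mp(D)],N_\pm(D)\big]=2N_\pm(D^3).$$
By (Span), $\mathbf G=\mathrm{Sp}(2d,\mathbb R)$.

A finite union of subspaces that is invariant under the semigroup is invariant under $\mathbf G$, which acts transitively on nonzero vectors. This proves irreducibility. An irreducible semigroup contains a proximal matrix whenever its Zariski closure does ([5], see also [1, Chapter 6]). Thus (i-p) holds.

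**Step 2**: Since $\det A=\beta^d$, we have $\|A^{-1}\|\le\beta^{-d}\|A\|^{2d-1}$, which has all moments. An almost sure fixed point of (1) would satisfy $v=0$ and $H_1x=g_1$ a.s. This is excluded by (Noise), so Proposition 2.2 applies.

By homogeneity, the boundary of $\{|x|>1\}$ is a $\Lambda$-null set. Hence $t^\alpha\mathbb P(|x_\infty|>t)$ converges. By stationarity, $x_\infty-v_\infty$ has the law of $x_\infty$, and therefore $\mathbb P(|X_\infty|>3t)\le2\mathbb P(|x_\infty|>t)$. The limit is thus positive. ∎

*Proof of Lemma 3.10.* If $a$ has a density, no nonzero quadratic form in $a$ is a.s. constant, so $\mathcal D=\mathrm{Sym}(d)$. For a sphere, $\mathcal D$ consists of all traceless matrices, and the cube of $\mathrm{diag}(2,-1,-1,0,\dots,0)$ has nonzero trace.

For a finite set, polarization shows that the space in (Span) is spanned by the differences $a_ia_i^\top-a_ja_j^\top$ and their symmetrized triple products. These are polynomials in the data, so one example suffices. Take $a_{d+1}=0$, and let $a_1,\dots,a_d$ be a basis of pairwise non-orthogonal vectors. Then $P_i=a_ia_i^\top\in\mathcal D$, and
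$$P_i^2P_j+P_iP_jP_i+P_jP_i^2=|a_i|^2\langle a_i,a_j\rangle(a_ia_j^\top+a_ja_i^\top)+\langle a_i,a_j\rangle^2P_i.$$
Together with the $P_i$, these matrices span $\mathrm{Sym}(d)$. Finally, if all inputs are nonzero, (Noise) fails only for labels in a subspace of dimension at most $d<m$. ∎

## 5. Bounds on $k(s)$: Proofs of Theorems 3.2 and 3.4

### 5.1 Quadratic forms and changes of measure

For $X=(x,v)$ put $w=\varepsilon x+\beta v$ and $\ell=\langle\Sigma x,x\rangle$, and define
$$V_1(X)=\tfrac{1+\beta}2|v|^2+\eta\langle\Sigma x,x-v\rangle,\qquad V_2(X)=|w|^2+\tfrac{2\beta}{1+\beta}\eta\langle\Sigma x,x-v\rangle.$$
Let $\bar A=A(\Sigma)$ and $(x^+,v^+)=\bar AX$. Then $v^+=\beta v-\eta\Sigma x$ and $w^+=w-\eta\Sigma x$, and the term $\langle\Sigma x,x-v\rangle$ changes by $\langle\Sigma x,v^++v\rangle$. Substituting, we find
$$V_1(\bar AX)-V_1(X)=-\tfrac\varepsilon2|v^++v|^2,\qquad V_2(\bar AX)-V_2(X)=-2\eta\varepsilon\ell+\tfrac{\varepsilon\eta^2}{1+\beta}|\Sigma x|^2.\tag{2}$$
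Moreover, with $\xi=-\eta(H-\Sigma)x$,
$$AX=\bar AX+(\xi,\xi),\qquad V_1(\xi,\xi)\le V_2(\xi,\xi)=|\xi|^2.\tag{3}$$
Since $\xi$ is centred, it follows that
$$\mathbb EV_2(AX)-V_2(X)=-2\eta\varepsilon\ell+\tfrac{\varepsilon\eta^2}{1+\beta}|\Sigma x|^2+\eta^2\,\mathbb E|(H-\Sigma)x|^2.\tag{4}$$

**Lemma 5.1.** *Let $V$ be a positive definite quadratic form. Suppose that $\mathbb EV(AX)^{s/2}\le V(X)^{s/2}$ for all $X$, with strict inequality if $x\ne0$. Then $k(s)<1$.*

*Proof.* If $x=0$, then $AX=(\beta v,\beta v)$, which vanishes or has a nonzero first component. Hence the inequality is strict after two steps for every $X\neq0$. By compactness and homogeneity, it then holds with a factor less than one. ∎

**Lemma 5.2.** *Let $s>1$, and let $F_j\ge0$ be a function of the $j$-th batch with $\mathbb EF_j=1$. Put $H_j'=\mathbb E[F_jH_j]$ and $D_j=(s-1)\log\mathbb EF_j^{s/(s-1)}$. Then*
$$\mathbb E\|\Pi_n\|^s\ge\|A(H_n')\cdots A(H_1')\|^s\,e^{-(D_1+\dots+D_n)}.$$

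*Proof.* The map $A(\cdot)$ is affine and the batches are independent. Hence $\mathbb E[F_1\cdots F_n\Pi_n]=A(H_n')\cdots A(H_1')$. Now apply Hölder's inequality. ∎

### 5.2 Bounded inputs

Step 2 below is an instance of the circle criterion, cf. [13]. The rotating trajectory in Step 3 is modelled on the roots-of-unity cycles of [6].

*Proof of Theorem 3.2.* **Step 1**: Along an eigenvector of $\Sigma$ with eigenvalue $\lambda$, and with $x^-=x-v$,
$$V_2=x^2+(\beta x^-)^2-2\Big(1-\frac{\eta\lambda}{1+\beta}\Big)x\,\beta x^-.$$
As $0<\eta\lambda\le\eta L<2$ and $\beta>0$, the form $V_2$ is positive definite. Further, $\mathbb E|(H-\Sigma)x|^2\le L\ell-|\Sigma x|^2$. So the right side of (4) is at most $-\eta\varepsilon(2-hL)\ell$. Lemma 5.1 gives $k(2)<1$, and hence $\alpha>2$.

**Step 2**: Let $V_3(X)=|w|^2+\beta|v|^2$ and $f=\eta Hx$. The matrix $A$ maps $(w,v)$ to $(w-f,\beta v-f)$. Expanding the squares gives
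$$V_3(AX)-V_3(X)=-2\varepsilon\langle x,f\rangle+\frac{1+\beta}\varepsilon|f|^2-\beta(1-\beta^2)\Big|v+\frac f\varepsilon\Big|^2.$$
Since $0\preceq H\preceq LI$, we have $\langle x,f\rangle\ge|f|^2/(\eta L)$. Under the hypothesis of part 1, therefore, $V_3$ never increases. Thus $k(s)\le1$ for all $s$. Together with Step 1 and convexity, this gives $k(s)<1$ for all $s>0$.

**Step 3**: Assume the hypotheses of part 2, and identify the plane of the circle with $\mathbb C$. Let
$$\Psi(\zeta)=\frac1{1+\beta-\zeta-\beta/\zeta}=\frac1\varepsilon\Big(\frac\beta{\zeta-\beta}-\frac1{\zeta-1}\Big).$$
On the unit circle, $\operatorname{Re}\frac1{\zeta-1}=-\frac12$. So as $\zeta\to1$ along that circle, $\operatorname{Re}\Psi(\zeta)\to\frac{1+\beta}{2\varepsilon^2}>\frac1{\eta L}$. Also, $\Psi$ vanishes at infinity. On the ray through a root of unity close to $1$, we can therefore find $\zeta$ and $N\in\mathbb N$ with
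$$\operatorname{Re}\Psi(\zeta)=\frac1{\eta L},\qquad\zeta^N\in(1,\infty).$$
The first property means that $1+\beta-\zeta-\beta/\zeta=\eta L\cos\varphi\,e^{i\varphi}$ for some $\varphi$.

Put $x_j=\zeta^j$ and $e_{j+1}=e^{i\varphi}x_j/|x_j|$. The matrices $H_j^*=Le_je_j^\top$ belong to the support of $H$, and $H_{j+1}^*x_j=L\cos\varphi\,e^{i\varphi}x_j$. Consequently,
$$x_{j+1}=(1+\beta)x_j-\beta x_{j-1}-\eta H_{j+1}^*x_j,$$
and $A(H_N^*)\cdots A(H_1^*)$ has the eigenvalue $\zeta^N>1$.

In Lemma 5.2, take $F_j=p_j^{-1}\mathbf 1\{\|H_j-H_j^*\|<r\}$, where $p_j>0$ is the probability of this event. These choices are $N$-periodic, and $e^{-D_j}=p_j$. For small $r$, the product $A(H_N')\cdots A(H_1')$ has spectral radius $\varrho>1$. Thus $k(s)^N\ge\varrho^sp_1\cdots p_N$, which exceeds $1$ for large $s$. ∎

### 5.3 Gaussian inputs

In this subsection, $c$ and $C$ are absolute constants that may change from line to line. We use Gaussian concentration and the standard bound on the Laplace transform of a centred subexponential variable [20, Chapters 2 and 5].

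*Proof of the lower bound in Theorem 3.4.* **Step 1**: Let $V=V_1+V_2$. Since $\eta\lambda_1\le1$, we have $\eta\langle\Sigma x,x-v\rangle\ge-|v|^2/4$. Therefore
$$V(X)\ge|w|^2+\tfrac14|v|^2\ge\tfrac15\varepsilon^2|x|^2.$$
So $V$ defines a Euclidean norm $|\cdot|_V$. Fix $X$ with $V(X)=1$ and $x\ne0$, and put $Y=\bar AX$, $Z=(\xi,\xi)$ and $\rho=\eta\varepsilon\ell$. By (2) and the last display,
$$|Y|_V^2\le1-\rho,\qquad0<\rho\le\min\{1,\,5b\lambda_1/\theta\}.\tag{5}$$
With $m(Z)=\min\{|Z|_V^2,|Z|_V\}$, we claim that
$$\log V(AX)\le-\rho+2\langle Y,Z\rangle_V+5m(Z).\tag{6}$$
For $|Z|_V\le1$, this follows from $\log t\le t-1$. For $|Z|_V\ge1$, the left side is at most $2|Z|_V$ and the right side is at least $2|Z|_V$.

**Step 2**: Write $\xi=-\sqrt{\rho/\theta}\,\zeta$ with $\zeta=\sqrt{b/\ell}\,(H-\Sigma)x$. By (3), $\langle Y,Z\rangle_V=\sqrt{\rho/\theta}\,\langle e,\zeta\rangle$ for a deterministic vector $e$ with $|e|^2\le2$.

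The variable $\sqrt b\,\langle e,\zeta\rangle$ is a sum of $b$ independent centred products of two Gaussian variables, whose variances are at most $2\lambda_1$ and $1$. Hence $\log\mathbb Ee^{t\langle e,\zeta\rangle}\le Ct^2\lambda_1$ whenever $t^2\lambda_1\le cb$. By (5), the value $t=2s\sqrt{\rho/\theta}$ is admissible if $s\le c\theta/\lambda_1$. We obtain
$$\log\mathbb Ee^{2s\langle Y,Z\rangle_V}\le Cs^2\rho\lambda_1/\theta.\tag{7}$$

**Step 3**: Let $u=\Sigma^{1/2}x/\sqrt\ell$. Decompose the standard Gaussian vectors $\Sigma^{-1/2}a_i$ along $u$ and $u^\perp$. This gives
$$\zeta=b^{-1/2}\,\Sigma^{1/2}\big((r^2-b)u+rg\big),$$
where $r^2\sim\chi^2(b)$ and $g\sim\mathcal N(0,I-uu^\top)$ are independent. Put
$$\tau=|r-\sqrt b|+\lambda_1^{-1/2}\big(|\Sigma^{1/2}g|-\sqrt{\operatorname{tr}\Sigma}\big)_+.$$
By Gaussian concentration, $\mathbb Ee^{c\tau^2}\le2$. Also $|\zeta|\le(2+\tau/\sqrt b)(\sqrt{\operatorname{tr}\Sigma}+\sqrt{\lambda_1}\,\tau)$.

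We have $|Z|_V^2\le2\rho|\zeta|^2/\theta$, and the function $t\mapsto\min\{t,\sqrt t\}$ is subadditive. Hence $m(Z)\le C\rho\operatorname{tr}\Sigma/\theta+\Xi$, where
$$\Xi=C\frac\rho\theta\Big(\lambda_1+\frac{\operatorname{tr}\Sigma}b\Big)\tau^2+C\min\Big\{\frac{\rho\lambda_1}{\theta b}\tau^4,\ \sqrt{\frac{\rho\lambda_1}{\theta b}}\,\tau^2\Big\}.$$
Using (5) and $\lambda_1\le\operatorname{tr}\Sigma\le\theta$, we get the two bounds
$$\Xi\le C\frac{\rho\operatorname{tr}\Sigma}\theta(\tau^2+\tau^4),\qquad\Xi\le C\frac{\lambda_1}\theta\tau^2.$$
In the inequality $e^{5s\Xi}\le1+5s\Xi e^{5s\Xi}$, apply the first bound to the factor $\Xi$ and the second to the exponent on the right. For $s\le c\theta/\lambda_1$ this yields
$$\log\mathbb Ee^{5s\,m(Z)}\le Cs\rho\operatorname{tr}\Sigma/\theta.\tag{8}$$

**Step 4**: By (6), (7), (8) and the Cauchy–Schwarz inequality,
$$\log\mathbb EV(AX)^{s/2}\le-\frac{s\rho}2\Big(1-C\frac{s\lambda_1}\theta-C\frac{\operatorname{tr}\Sigma}\theta\Big).$$
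This is negative when $s\lambda_1/\theta$ and $\operatorname{tr}\Sigma/\theta$ are below a small absolute constant. Lemma 5.1 now gives $\alpha\ge c\theta/\lambda_1$. ∎

*Proof of the upper bound in Theorem 3.4.* **Step 1**: Let $e$ be a unit top eigenvector of $\Sigma$, and put $\chi_j=\langle H_je,e\rangle/\lambda_1$. Then $b\chi_j\sim\chi^2(b)$. For $s\ge2$ and numbers $\delta_j\in[-\frac12,\frac{s-1}2]$, take
$$F_j=(1+\delta_j)^{-b/2}\exp\Big(\frac{b\chi_j\delta_j}{2(1+\delta_j)}\Big)$$
in Lemma 5.2. This tilt multiplies the variance of the inputs along $e$ by $1+\delta_j$, so $H_j'e=(1+\delta_j)\lambda_1e$. The Laplace transform of the $\chi^2$ law gives
$$D_j=\frac b2\Big[-\log(1+\delta_j)-(s-1)\log\Big(1-\frac{\delta_j}{s-1}\Big)\Big]\le b\min\{|\delta_j|,\delta_j^2\}.$$
The matrices $A(H_j')$ preserve the plane spanned by $(e,0)$ and $(0,e)$. With $\omega=\sqrt{\eta\lambda_1}\le1$, they act there by
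$$x_j=\big(1+\beta-\omega^2(1+\delta_j)\big)x_{j-1}-\beta x_{j-2}.\tag{9}$$
We choose the $\delta_j$ so that (9) grows exponentially. Recall that $\theta\ge\lambda_1$, and note that $b\varepsilon/\omega^2=\theta/\lambda_1$.

**Step 2**: *The case $\omega\le4000\varepsilon$.* Let $u_j$ solve (9) with $\delta_j\equiv0$, $u_0=0$ and $u_1=1$. Then $w_j=u_j-\beta u_{j-1}$ satisfies $w_1=1$ and $w_{j+1}=w_j-\omega^2u_j$. With $n=\lceil1/\varepsilon\rceil$ and $U=\max_{j\le n}|u_j|$,
$$n-n^2\omega^2U\le\sum_{j=1}^nw_j=u_n+\varepsilon\sum_{j<n}u_j\le2U.$$
Hence $|u_N|\ge c/\varepsilon$ for some $N\le n$.

Take $\delta_j=\delta:=6/(\omega^2|u_N|)$ for $j\equiv1\pmod N$, and $\delta_j=0$ otherwise. Then $b\delta\le C\theta/\lambda_1$, so this choice is admissible when $s$ is a large multiple of $\theta/\lambda_1$.

On our plane, the product over one period has trace $\operatorname{tr}\bar A^N-\omega^2\delta u_N$. Since $\bar A$ has spectral radius less than $1$, this trace has modulus at least $4$. The product therefore has spectral radius at least $2$. Lemma 5.2 gives $k(s)^N\ge2^se^{-C\theta/\lambda_1}$, and hence $\alpha\le C\theta/\lambda_1$.

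**Step 3**: *The case $\omega>4000\varepsilon$.* Here we use parametric resonance. Define $\phi\in(0,\pi)$ by $2\sqrt\beta\cos\phi=1+\beta-\omega^2$. Then
$$4\sin^2(\phi/2)=\big(\omega^2-(1-\sqrt\beta)^2\big)/\sqrt\beta,$$
so that $0.9\omega\le\phi\le1.1\omega$. Put $\psi_j=\beta^{-j/2}x_j$ and $z_j=e^{i\phi}\psi_j-\psi_{j-1}$. In these Prüfer variables, (9) reads
$$z_{j+1}=e^{i\phi}(z_j+\sigma_j\operatorname{Im}z_j),\qquad\sigma_j=-\frac{\omega^2\delta_{j+1}}{\sqrt\beta\sin\phi}.$$
Start from $z_0\ne0$. Choose $|\sigma_j|=200\varepsilon$, with the sign that makes $\sigma_j\operatorname{Re}z_j\operatorname{Im}z_j\ge0$. Then $|\delta_j|\le220\varepsilon/\omega\le\frac12$, and with $\vartheta_j=\arg z_j$,
$$|z_{j+1}|^2\ge(1+200\varepsilon|\sin2\vartheta_j|)\,|z_j|^2,\qquad0.8\omega\le\vartheta_{j+1}-\vartheta_j\le1.2\omega.$$

Each quarter turn takes at most $3/\omega$ steps. In at least $\lfloor1/\omega\rfloor\ge1/(2\omega)$ of them, $\vartheta_j$ has distance at least $0.1$ from $\frac\pi2\mathbb Z$, so that $|\sin2\vartheta_j|\ge0.19$. Therefore
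$$\liminf_{j\to\infty}\tfrac1j\log|z_j|\ge\tfrac1{12}\log(1+38\varepsilon)\ge2\varepsilon.$$
As $\frac12\log\beta\ge-\varepsilon$, the vector $(x_j,x_{j-1})$ grows at exponential rate at least $\varepsilon$. By Lemma 5.2,
$$\log k(s)\ge s\varepsilon-b(220\varepsilon/\omega)^2=\varepsilon\big(s-220^2\,\theta/\lambda_1\big).$$
Again $\alpha\le C\theta/\lambda_1$. ∎

## 6. Large momentum: Proof of Theorem 3.6

For $\beta$ close to $1$, the recursion is a fast rotation with weak damping and weak noise. We remove the rotation and pass to a diffusion limit, as is done for transfer matrices in [16]. From now on, vectors $z=(x,p)$ carry the norm $|z|^2=\langle\Sigma x,x\rangle+|p|^2$, for which $e^{uK}$ is an isometry. This does not affect $k$, $\gamma$ or $\mu$.

**Lemma 6.1.** *Assume (Span). The law of $M_1$ has support $\mathrm{Sp}(2d,\mathbb R)$, and there is $c>0$ with $\mu(s)\ge cs(s-1)$ for all $s\ge1$.*

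*Proof.* A nonnegative trigonometric polynomial with mean zero vanishes identically. Hence $W_1$ is a nondegenerate Gaussian vector in the space
$$\mathcal W=\operatorname{span}\{e^{-uK}N_-(D)e^{uK}:D\in\mathcal D,\ u\in\mathbb R\}.$$
Write $W_t=\sum_iC_iw_i(t)$, with a basis $(C_i)$ of $\mathcal W$ and independent standard Brownian motions $w_i$. Since $G_u^2=0$, we have $\sum_iC_i^2=0$. So the equation for $M$ has no drift in Stratonovich form.

The space $\mathcal W$ and the Lie algebra $\mathfrak g$ that it generates are invariant under $[K,\cdot]$. For symmetric $S,S'$,
$$[K,N_-(S)]=\mathrm{diag}(S,-S),\qquad[N_-(S'),\mathrm{diag}(S,-S)]=N_-(SS'+S'S),$$
$$[K,\mathrm{diag}(S,-S)]=-2N_+(S)-N_-(\Sigma S+S\Sigma).$$
By the first two identities, $\mathfrak g$ contains $N_-(D^2)$ and $N_-(D^3)$ for $D\in\mathcal D$. By (Span) it contains every $N_-(S)$, and by the third identity every $N_+(S)$. Thus $\mathfrak g$ is the symplectic Lie algebra. The first assertion now follows from Chow's theorem and the support theorem [18].

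After an orthogonal change of the $w_i$, we may assume that $C_1=\mathrm{diag}(D,-D)$ for some nonzero $D\in\mathcal D$. This matrix has a real eigenvalue $\kappa\ne0$. We have $\mathbb E[M_t\mid w_1]=\exp(C_1w_1(t)-C_1^2t/2)$. Jensen's inequality gives $\mu(s)\ge\kappa^2s(s-1)/2$. ∎

*Proof of Theorem 3.6.* **Step 1**: By Lemma 6.1, Proposition 2.1 applies to the law of $M_1$. So $\mu$ is strictly convex, and $\mu'(0+)$ equals the Lyapunov exponent $\gamma_M$ of $M$, which is positive. Together with the lower bound on $\mu$, this proves the assertion on $\Theta$, with $\theta_c=2\gamma_M$.

**Step 2**: Put $\delta=\sqrt\eta$, so that $\beta=1-\delta^2/h$. We work in the coordinates $z=(x,v/\delta)$ and write $T=\bar A/\sqrt\beta$.

On the plane belonging to an eigenvector of $\Sigma$ with eigenvalue $\lambda$, we have $T=I+\delta K+O(\delta^2)$. There, $T$ has determinant $1$ and trace $2-\delta^2\lambda+O(\delta^4)$. The trace therefore equals $2\cos\phi$ with $\phi=\delta\sqrt\lambda+O(\delta^3)$. By the Cayley–Hamilton theorem,
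$$T^j=\cos(j\phi)\,I+\sin(j\phi)\,\frac{T-\cos\phi\,I}{\sin\phi},\qquad j\in\mathbb Z,$$
and the last fraction is $K/\sqrt\lambda+O(\delta)$. Hence, for fixed $t$,
$$T^j=e^{j\delta K}+O(\delta)\qquad\text{uniformly for }|j|\le tb/\eta.\tag{10}$$

**Step 3**: In these coordinates, $A(H)=\bar A\big(I-\frac\delta\beta N_-(H-\Sigma)\big)$. Thus
$$\beta^{-n/2}\Pi_n=T^nP_n,\qquad P_n=(I+\Delta_n)\cdots(I+\Delta_1),\qquad\Delta_j=-\tfrac\delta\beta T^{1-j}N_-(H_j-\Sigma)T^{j-1}.$$
Let $n=\lfloor tb/\eta\rfloor$. The $\Delta_j$ are independent and centred, and $\sum_{j\le n}\mathbb E\|\Delta_j\|^4=O(\eta)$. By (10),
$$\sum_{j=1}^n\mathbb E\,\Delta_j\otimes\Delta_j=\frac\eta b\sum_{j=0}^{n-1}\mathbb E\,G_{j\delta}\otimes G_{j\delta}+O(\delta)\to tQ,$$
because $\eta\sum_{j<n}e^{i\nu j\delta}=O(\delta)$ for each frequency $\nu\ne0$. By Proposition 2.3, $P_n\to M_t$ in law.

For every $m\in\mathbb N$, expanding the power gives $\mathbb E|(I+\Delta_j)z|^{2m}\le(1+C_m\eta)|z|^{2m}$. So all moments of $\|P_n\|$ stay bounded. The same holds for $\|P_n^{-1}\|$, since $\det P_n=1$. Consequently, the expectations of $\|P_n\|^s$, $|P_nz|^s$ and $\log|P_nz|$ converge to those for $M_t$. By compactness, the convergence is uniform over unit vectors $z$. By (10), the factor $T^n$ does not change these limits.

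**Step 4**: Independence and submultiplicativity give
$$\inf_{|z|=1}\mathbb E|\Pi_nz|^s\le k(s)^n\le\mathbb E\|\Pi_n\|^s,\qquad\inf_{|z|=1}\mathbb E\log|\Pi_nz|\le n\gamma.$$
We have $\beta^{n/2}\to e^{-t\theta/2}$. First let $\beta\to1$, using Step 3. Then let $t\to\infty$ through the integers, using Proposition 2.1 for $M_1$. This yields
$$\lim_{\beta\to1}\frac b\eta\log k(s)=\frac s2\big(\Theta(s)-\theta\big),\qquad\liminf_{\beta\to1}\frac b\eta\gamma\ge\frac{\theta_c-\theta}2.$$
So eventually $\alpha\ge s$ if $\Theta(s)<\theta$, and $\alpha\le s$ if $\Theta(s)>\theta$. Both parts of the theorem follow. ∎

## 7. The Gaussian model: Proof of Theorem 3.8

The process $M_tz$ has the generator
$$\mathcal Lf(z)=\tfrac12\,\overline{\mathbb E\,\nabla^2f(z)[G_uz,G_uz]}.$$
Let $f$ be smooth and positive away from $0$, and homogeneous of degree $s$. Dynkin's formula shows that
$$c_1f\le\mathcal Lf\le c_2f\quad\Longrightarrow\quad c_1\le\mu(s)\le c_2.\tag{11}$$
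We build such functions from the conserved quantities of $e^{uK}$. Put $q=\Sigma^{1/2}x$, and for a function $\varphi=\varphi(\lambda)$ on the spectrum of $\Sigma$ let
$$E_\varphi(z)=\langle\varphi(\Sigma)q,q\rangle+\langle\varphi(\Sigma)p,p\rangle.$$
In particular, $E_1=|z|^2$. Write $\Gamma(f,g)=\mathcal L(fg)-f\mathcal Lg-g\mathcal Lf$.

**Lemma 7.1.** *Under (Gauss),*
$$2\mathcal LE_\varphi=\operatorname{tr}\big(\Sigma\varphi(\Sigma)\big)E_1+E_{\lambda\varphi},\qquad\Gamma(E_\varphi,E_\psi)=E_1E_{\lambda\varphi\psi}.$$

*Proof.* We have $N_-(aa^\top-\Sigma)z=(0,\xi)$ with $\xi=(aa^\top-\Sigma)x$. By Isserlis' formula,
$$\mathbb E\,\xi\xi^\top=|q|^2\Sigma+\Sigma^{1/2}qq^\top\Sigma^{1/2}.$$
Abbreviate $\varphi(\Sigma)$ and $\psi(\Sigma)$ by $\varphi$ and $\psi$. Since the $E_\varphi$ are invariant under $e^{uK}$,
$$\mathcal LE_\varphi=\overline{|q|^2\operatorname{tr}(\Sigma\varphi)+\langle\Sigma\varphi q,q\rangle},$$
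$$\Gamma(E_\varphi,E_\psi)=4\,\overline{|q|^2\langle\Sigma\varphi\psi p,p\rangle}+4\,\overline{\langle\Sigma^{1/2}\varphi q,p\rangle\langle\Sigma^{1/2}\psi q,p\rangle},$$
where the means are taken along the orbit $e^{uK}z$.

For each distinct eigenvalue $\lambda$, let $q_\lambda,p_\lambda$ be the components in its eigenspace. Along the orbit, $|q_\lambda|^2+|p_\lambda|^2$ is constant, while
$$c_\lambda=|q_\lambda|^2-|p_\lambda|^2+2i\langle q_\lambda,p_\lambda\rangle$$
is multiplied by $e^{-2iu\sqrt\lambda}$. So $c_\lambda$ has mean zero, which gives the first identity.

Further, $\operatorname{Re}c_\lambda\operatorname{Re}c_{\lambda'}$ and $\operatorname{Im}c_\lambda\operatorname{Im}c_{\lambda'}$ both have mean $\frac12|c_\lambda|^2\mathbf 1_{\{\lambda=\lambda'\}}$. With $r=\frac12\sum_\lambda\lambda\varphi(\lambda)\psi(\lambda)|c_\lambda|^2$, the two terms of $\Gamma$ are therefore $E_1E_{\lambda\varphi\psi}-r$ and $r$. ∎

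*Proof of Theorem 3.8.* **Step 1**: By Lemma 7.1 and the chain rule,
$$\mathcal LE_1^{s/2}=\frac s4\Big(\operatorname{tr}\Sigma+\frac s2\,\frac{E_\lambda}{E_1}\Big)E_1^{s/2}.$$
Since $\lambda_d\le E_\lambda/E_1\le\lambda_1$, (11) gives
$$\frac{\operatorname{tr}\Sigma}2+\frac{s\lambda_d}4\le\Theta(s)\le\frac{\operatorname{tr}\Sigma}2+\frac{s\lambda_1}4.$$
Letting $s\to0$ identifies $\theta_c$. Putting $s=\alpha_*$ gives the bounds on $\alpha_*$.

**Step 2**: For $s=2m$ we look for an eigenfunction in product form, following Richardson's ansatz for pairing models [15]. The function $\Phi$ is positive on the open simplex $0<t_1<\dots<t_m<1/\lambda_1$ and vanishes on its boundary. So its maximum is attained at a critical point $t$. Put
$$\varphi_i(\lambda)=\frac1{1-t_i\lambda},\qquad f_i=E_{\varphi_i},\qquad f=f_1\cdots f_m.$$
Then $f$ is positive away from $0$ and homogeneous of degree $2m$. We have
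$$\lambda\varphi_i=\frac{\varphi_i-1}{t_i},\qquad\lambda\varphi_i\varphi_j=\frac{\varphi_i-\varphi_j}{t_i-t_j}\quad(i\ne j).$$
Hence Lemma 7.1 gives
$$2\mathcal Lf_i=\frac{f_i}{t_i}+E_1\Big(\sum_{l=1}^d\frac{\lambda_l}{1-t_i\lambda_l}-\frac1{t_i}\Big),\qquad\Gamma(f_i,f_j)=E_1\frac{f_i-f_j}{t_i-t_j}.$$
Insert these into the product rule
$$\mathcal Lf=\sum_i\frac f{f_i}\mathcal Lf_i+\sum_{i<j}\frac f{f_if_j}\Gamma(f_i,f_j).$$
The result is
$$2\mathcal Lf=\Big(\sum_{i=1}^m\frac1{t_i}\Big)f-E_1\sum_{i=1}^m\frac f{f_i}\Big[\frac1{t_i}-\sum_{l=1}^d\frac{\lambda_l}{1-t_i\lambda_l}+\sum_{j\ne i}\frac2{t_i-t_j}\Big].$$
The square bracket equals $\partial_{t_i}\log\Phi(t)$, which is zero. By (11), $2\mu(2m)=\sum_i1/t_i$. This is the asserted formula for $\Theta(2m)$. ∎
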